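\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\trim}{\mathsf{trim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Instance-Optimal Averages in Every Dimension:\\Matrix Smooth Sensitivity\\and Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the real line, a private estimator can fit its noise to the dataset and be nearly optimal on every instance. In $d$ dimensions, the known instance-wise guarantees lose a factor of $\sqrt d$. We determine the instance-optimal Euclidean error of private sums and means in every dimension, up to logarithmic factors.

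We compare against algorithms that are told the dataset up to a rotation and must be accurate on its sub-datasets. We show that their error is governed by one geometric quantity, and we give a single polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that attains it without being told the dataset. For constant $\varepsilon$, its optimality ratio is polylogarithmic. Against algorithms that are also told the orientation, we show that the best possible ratio is $\tilde\Theta(d^{1/3})$. We also determine, for constant $\varepsilon$ and every spectrum, the sample complexity of Euclidean mean estimation for Gaussians with unknown covariance.

The algorithm is a trimmed sum with noise scaled to a matrix-valued smooth sensitivity. That matrix solves a geodesically convex program, and the optimality conditions of the program identify the sub-dataset that witnesses the lower bound.
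\end{abstract}

\section{Introduction}

Let $x=(x_1,\dots,x_n)$ be a sensitive dataset of vectors in $\R^d$ whose sum or mean is to be released under differential privacy. Noise scaled to the global sensitivity pays for the worst possible dataset. Ideally, we would pay only for the dataset we have.

For $d=1$ this goal has been reached. Bun and Steinke \cite{BS19} trimmed the data and scaled the noise to the smooth sensitivity \cite{NRS07} of the trimmed mean, so that the error follows the spread of the sample. Later work gave estimators that are nearly optimal on each instance \cite{AD20,DY23,DKSS23}.

For large $d$, the standard approach is to clip to a privately chosen ball and add spherical noise \cite{HLY21}. For sums this gives error about $\sqrt d\,\max_i\|x_i\|/\varepsilon$, while the instance-wise lower bound is $\max_i\|x_i\|$. Either can be the truth, depending on the shape of the data. Lower bounds built from two datasets cannot tell which, and McMillan, Smith, and Ullman \cite{MSU22} asked for a notion of local optimality suited to higher dimensions.

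In this work we give such a notion, compute the optimal error of every dataset under it, and attain that error with one algorithm.

\subsection{Background}

Two datasets are \emph{neighbours} if they differ by adding, removing, or replacing one record. For means, $n$ is fixed and public, so only replacement applies.

\begin{defn}[Differential Privacy \cite{DMNS06}]
An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pb[M(x)\in E]\le e^\varepsilon\,\Pb[M(x')\in E]+\delta$ for all neighbours $x,x'$ and all events $E$.
\end{defn}

Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/(20\sqrt d)$. The norm $\|\cdot\|$ is Euclidean, $C$ denotes a large universal constant, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants. Our algorithms take a loose range $R$ and a resolution $\eta<R$, and depend on these logarithmically. Running times are in exact real arithmetic. We write $\err(M,x)$ for the least $a$ such that $M(x)$ is within distance $a$ of the target (the sum or the mean) with probability at least $0.9$.

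\begin{defn}[Instance Benchmark]
For sums, let
$$\OPT(x)=\inf_{M\ (\varepsilon,\delta)\text{-DP}}\ \ \sup_{y\subseteq x,\ U\in O(d)}\err(M,Uy),$$
where $y$ ranges over sub-datasets of $x$ and $Uy$ applies $U$ to each record. Let $\OPT_0(x)$ be the same quantity with $U$ fixed to the identity.
\end{defn}

The competitor in $\OPT(x)$ is designed for $x$. It knows every inner product $\ip{x_i}{x_j}$ and lacks only the orientation. In particular, every rotation-equivariant private algorithm has error at least $\OPT(x)$ on some sub-dataset of $x$.

Comparing against sub-datasets is standard in one dimension \cite{DY23,DKSS23}. Some such requirement is needed, since a competitor that knows the data are $n$ copies of one vector can, for large $n$, answer exactly. Unlike in one dimension, the hardest sub-dataset may be far from $x$. Theorem \ref{thm:fixed} shows that the rotations cannot be dropped either.

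\subsection{Our Contributions: Matrix Smooth Sensitivity}

Smooth sensitivity is a noise scale whose logarithm changes by at most $t$ between neighbours. We use a noise \emph{covariance} with the same property. Define the \emph{smooth ellipsoid} of a dataset $y$ by
\begin{equation}\label{eq:prog}
\Sigma(y)=\arg\min_{Q\succ0}F_y(Q),\qquad F_y(Q)=\frac12\|\log Q\|_F^2+t\sum_i\log\max\{1,\,y_i^\top Q^{-1}y_i\}.
\end{equation}
On all pairs of neighbours, $\Sigma$ moves by at most $2t$ in the affine-invariant metric (Proposition \ref{prop:ellipsoid}). Trimming the records to this ellipsoid gives a sum whose local sensitivity is $O(\log d)$ in the norm of the ellipsoid (Proposition \ref{prop:sens}). We may therefore add Gaussian noise shaped like $\Sigma(y)$, without releasing $\Sigma(y)$ and without testing the data.

\subsection{Our Contributions: Private Sums and Means}

The \emph{separation} of vectors $v_S=(v_i)_{i\in S}$ is
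$$\sep(v_S)=\min_{i\in S}\ \dist\big(v_i,\ \spn\{v_j:j\in S\setminus\{i\}\}\big),$$
with $\sep=\infty$ for $S=\emptyset$.

\begin{defn}[Hardness]
$$\Hd(x)=\max_{S\subseteq[n]}\ \min\Big\{\Big\|\sum_{i\in S}x_i\Big\|,\ \sqrt d\cdot\sep(x_S)\Big\}.$$
\end{defn}

In a separated set, each record points in a direction that the others do not reveal. An algorithm must either ignore these records, which costs their sum, or hide them under noise in all $d$ directions, which costs $\sqrt d\cdot\sep$. Our main theorem says that this is the only obstacle.

\begin{thm}[Instance-Optimal Sums]\label{thm:sum}
\leavevmode
\begin{enumerate}
\item[(a)] There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm $M$ such that every dataset $x$ with $\eta\le\max_i\|x_i\|\le R$ satisfies
$$\err(M,x)\le O\Big(\log^3\frac{dR}{\eta\delta}\Big)\cdot\frac{\Hd(x)}{\varepsilon}.$$
\item[(b)] Every dataset satisfies $\OPT(x)=\Omega(\Hd(x))$. If each record of $x$ occurs at least $k$ times, where $k\le1/\varepsilon$, then $\OPT(x)=\Omega(k\,\Hd(x))$.
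\end{enumerate}
\end{thm}

The optimality ratio is thus $\mathrm{polylog}/\varepsilon$ on every dataset, where spherical clipping gives $\sqrt d/\varepsilon$. Repeating records does not change $\Hd$, so the factor $1/\varepsilon$ in (a) is needed for every shape of data. We do not determine the exact dependence of $\OPT$ on $\varepsilon$ for datasets without repetitions.

For examples, let $D=\max_i\|x_i\|$. We always have $D\le\Hd\le\sqrt dD$. Data on a line through the origin have $\Hd=D$, and $r$ orthonormal vectors have $\Hd=\sqrt r$. Data within distance $w$ of a $k$-dimensional subspace have $\Hd\le2\max\{kD,\sqrt d\,w\}$ (Lemma \ref{lem:sep}).

The same algorithm is also the best possible against competitors that know $x$ completely.

\begin{thm}[Known Orientation]\label{thm:fixed}
Let $\varepsilon=1$ and $d\ge C$. Every dataset satisfies $\Hd(x)=O(d^{1/3})\cdot\OPT_0(x)$. Conversely, for every $(1,\delta)$-DP algorithm $M$ there is a dataset with $\err(M,x)=\Omega(d^{1/3})\cdot\OPT_0(x)>0$.
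\end{thm}

For means, the location is unknown as well. Write $\bar x$ for the mean and $x-\bar x$ for the centred dataset. For an integer $m\ge1$, let
$$\Hd_m(x)=\max\Big\{\Hd(x-\bar x),\ \sqrt d\max_{|S|=m}\sep\big((x-\bar x)_S\big)\Big\}.$$

\begin{thm}[Instance-Optimal Means]\label{thm:mean}
\leavevmode
\begin{enumerate}
\item[(a)] There are a polynomial-time $(\varepsilon,\delta)$-DP algorithm $M$ and an integer $m=\lfloor\varepsilon n/\mathrm{polylog}(ndR/\eta\delta)\rfloor$ such that, if $m\ge1$, then $\err(M,x)\le6\Hd_m(x)/m+\eta$ for every $x$ with $\|\bar x\|\le R$.
\item[(b)] Let $m=\lceil\varepsilon n\rceil\ge2$. For every $x$ and every $(\varepsilon,\delta)$-DP algorithm $M$, there is a dataset $y$ of size $n$ with $\err(M,y)=\Omega(\Hd_m(x)/m)$. Up to a rigid motion, $y$ consists of copies of $\bar x$ and at most $4/\varepsilon$ copies of each record of $x$. Its records have norm at most $3\sqrt d\max_i\|x_i-\bar x\|$.
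\end{enumerate}
\end{thm}

The two parts match up to a polylogarithmic factor in the privacy parameter. On Gaussian samples the same mean estimator does better still, because it trims nothing.

\begin{thm}[Gaussians with Unknown Covariance]\label{thm:gauss}
Let $X_1,\dots,X_n$ be independent samples from $N(\mu,\Gamma)$. Let $\Gamma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $T_k=\sum_{j>k}\lambda_j$. Suppose $n\ge C$, $\|\mu\|\le R/2$, and $R\ge C\sqrt{dT_0}$.
\begin{enumerate}
\item[(a)] Take $M$ and $m$ from Theorem \ref{thm:mean}(a). For each integer $1\le k\le m/4$, with probability at least $0.9$,
$$\|M(X)-\bar X\|\le O(\sqrt{\log n})\cdot\frac{\sqrt{kT_0}+\sqrt{dT_k}}{m}+\eta.$$
\item[(b)] If a $(1,\delta)$-DP algorithm is within distance $a$ of $\mu$ with probability $0.9$ for all such $\mu$ and all $\Gamma$ with this spectrum, then $a=\Omega\big(\sqrt{T_0/n}+\sqrt{dT_{2n}}/n\big)$.
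\end{enumerate}
\end{thm}

For constant $\varepsilon$, the sample complexity for error $a$ is therefore, up to logarithmic factors, the least $n$ with
$$\frac{\tr\Gamma}{n}+\frac{d}{n^2}\sum_{j>n}\lambda_j\le a^2.$$
For instance, $\lambda_j=j^{-2}$ and constant $a$ give $\tilde\Theta(d^{1/3})$ samples, where spherical noise needs $\sqrt d$.

Our algorithms satisfy truncated concentrated DP \cite{BDRS18}. Full concentrated DP cannot give Theorem \ref{thm:sum}. By the packing bound of \cite{BS16}, it incurs error $\Omega(\sqrt d/\varepsilon)$ on $\Theta(\sqrt d/\varepsilon)$ copies of an unknown unit vector, a dataset with $\Hd=1$.

\subsection{Other Related Work}

Huang, Liang, and Yi \cite{HLY21} show that their ratio of $\sqrt d$ is optimal relative to a two-point benchmark. That benchmark can be far below the error that any algorithm achieves, so there is no conflict with our results. When the data universe is known, the optimal error is determined by its geometry up to logarithmic factors \cite{NTZ13}. Our lower bound on $\OPT_0$ is the usual spectral bound from that line of work.

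Anisotropy in Euclidean mean estimation is exploited in \cite{ALNP24,DJYZZ24} for known or diagonal covariance. The closest work is that of Gaucher, Linder, Smith, Ullman, and Zakynthinou \cite{GLSUZ26}. For general unknown covariance, they record the upper bound $\tilde O(\sqrt{T_0/n}+\sqrt{dT_0}/n)$ and prove it tight when $\Gamma$ is a projection of rank at least about $n\log n$. Their key observation is that directions absent from the sample are uniformly random. Lemma \ref{lem:lower} applies that observation to arbitrary datasets, and Theorem \ref{thm:gauss} covers all spectra and sample sizes. Private subspace estimation \cite{SS21,Tsf24} handles data with a large spectral gap. The hard instance in Theorem \ref{thm:fixed} resembles the padded fingerprinting codes of \cite{PTU24}.

Noise shaped by a stable but unreleased covariance comes from covariance-aware mean estimation \cite{BGSUZ21,BHS23,KDH23}. Those algorithms target Mahalanobis error and first test that the data are well behaved. Program \eqref{eq:prog} is an M-estimator of scatter \cite{Mar76}, and geodesically convex penalties for such estimators are studied in \cite{DT16}. Lemma \ref{lem:round} is a weighted relative of restricted invertibility \cite{BT87}, proved by volume sampling \cite{DRVW06}. Recentring in shrinking balls follows \cite{BDKU20}.

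\section{Preliminaries}

\subsection{Differential Privacy}

Suppose $M$ is $(\varepsilon,\delta)$-DP, $x$ and $x'$ are $k$ neighbouring steps apart, and $g$ takes values in $[0,1]$. \emph{Group privacy} states that
$$\E\,g(M(x))\le e^{k\varepsilon}\big(\E\,g(M(x'))+k\delta\big).$$
It implies the \emph{two-point bound}: if $k\le1/\varepsilon$, then on one of the two datasets $\err$ is at least half the distance between their targets. Otherwise we would have $0.9\le e(0.1+0.05)$.

We write $\mathrm D_\alpha$ for the R\'enyi divergence of order $\alpha$.

\begin{lem}[\cite{Mir17}]\label{lem:rdp}
Bounds on $\mathrm D_\alpha(M(x)\|M(x'))$ that hold for all neighbours add up under adaptive composition. A bound of $\tau$ implies $\big(\tau+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.
\end{lem}

\subsection{Positive Definite Matrices}

For $Q,Q'\succ0$, let $\|v\|_Q^2=v^\top Q^{-1}v$ and $\Delta(Q,Q')=\|\log(Q^{-1/2}Q'Q^{-1/2})\|_F$. Note that $\|v\|_{Q'}\le e^{\Delta(Q,Q')/2}\|v\|_Q$.

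We use the following facts \cite[Ch.~6]{Bha07}. The function $\Delta$ is the distance of a complete Riemannian metric of nonpositive curvature. Its geodesics are $Q_s=Q^{1/2}e^{sW}Q^{1/2}$ for symmetric $W$, with speed $\|W\|_F$. Along unit-speed geodesics, $\frac12\|\log Q_s\|_F^2=\frac12\Delta(I,Q_s)^2$ is $1$-strongly convex. Its derivative at $s=0$ is $\tr(W\log Q)$.

\subsection{Gaussian Distributions}

Let $W$ be a Gaussian vector with any mean, and let $q^2=\E\|W\|^2$. For $u,\gamma>0$, Gaussian concentration and the Carbery--Wright inequality \cite{CW01} give
\begin{equation}\label{eq:gauss}
\Pb\big[\|W\|>(1+u)q\big]\le e^{-u^2/2},\qquad\Pb\big[\|W\|<\gamma q\big]\le C\gamma.
\end{equation}

\subsection{Separated Sets}

We have $\sep(v_S)\ge\tau>0$ if and only if there are \emph{dual vectors} $f_i$ with $\ip{f_i}{v_j}=\mathbb I[i=j]$ and $\|f_i\|\le1/\tau$. Passing to a subset cannot decrease the separation.

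\begin{lem}\label{lem:sep}
Let $\sep(v_S)\ge\tau>0$ and $r=|S|\ge1$.
\begin{enumerate}
\item[(i)] For every vector $c$, one can delete one index from $S$ so that the remaining vectors $v_i-c$ have separation at least $\tau/2$.
\item[(ii)] If every $v_i$ is within distance $\tau/2$ of a subspace of dimension $k$, then $r\le2k$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $a_i=\ip{f_i}{c}$ and delete an index $\ell$ maximizing $|a_\ell|$. The vectors $f_i-(a_i/a_\ell)f_\ell$, with $0/0=0$, are orthogonal to $c$ and have norm at most $2/\tau$. Hence they are dual vectors for the remaining $v_i-c$.

(ii) Let $V$ and $F$ have columns $v_i$ and $f_i$. Write $V=V_0+V_1$, where $V_0$ has rank at most $k$ and the columns of $V_1$ have norm at most $\tau/2$. The matrix $F^\top V_1=I-F^\top V_0$ is the identity on a subspace of dimension at least $r-k$, so its nuclear norm is at least $r-k$. That norm is at most $\|F\|_F\|V_1\|_F\le r/2$.
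\end{proof}

\section{Matrix Smooth Sensitivity}

\subsection{Gaussian Noise}

\begin{lem}\label{lem:noise}
If $\alpha>1$ and $\alpha\,\Delta(Q,Q')\le1/2$, then
$$\mathrm D_\alpha\big(N(\nu,Q)\,\|\,N(\nu',Q')\big)\le\alpha\big(\|\nu-\nu'\|_Q^2+\Delta(Q,Q')^2\big).$$
\end{lem}

This is the scalar bound of \cite{BDRS18}, applied in each coordinate.

\begin{proof}
After a linear change of variables, $Q=I$ and $Q'$ is diagonal with entries $e^{s_j}$, where $\sum_js_j^2=\Delta(Q,Q')^2$. The divergence is then a sum over coordinates. A coordinate with shift $u$ and log-variance $s$ contributes
$$\frac{\alpha u^2}{2v(s)}+\frac{\alpha s-\log v(s)}{2(\alpha-1)},\qquad\text{where }v(s)=1+\alpha(e^s-1).$$
For $\alpha|s|\le1/2$ we have $v(s)\ge1/2$, and for $s\ge0$ we have $v(s)\ge e^s$. The function $\alpha s-\log v(s)$ and its derivative vanish at $0$. Its second derivative is $\alpha(\alpha-1)e^s/v(s)^2\le4\alpha(\alpha-1)$. So the contribution is at most $\alpha(u^2+s^2)$.
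\end{proof}

\subsection{The Smooth Ellipsoid}

Fix $0<t\le1/10$ and let $L=1+2\log d$.

\begin{prop}\label{prop:ellipsoid}
Program \eqref{eq:prog} has a unique minimizer $\Sigma=\Sigma(y)$, and the following hold.
\begin{enumerate}
\item[(i)] For all neighbours $y,y'$, we have $\Delta(\Sigma(y),\Sigma(y'))\le2t$.
\item[(ii)] Let $z_i=\Sigma^{-1/2}y_i/\|y_i\|_\Sigma$ for $y_i\ne0$. There are $\theta_i\in[0,1]$, with $\theta_i=1$ if $\|y_i\|_\Sigma>1$ and $\theta_i=0$ if $\|y_i\|_\Sigma<1$, such that
$$\log\Sigma=t\sum_i\theta_iz_iz_i^\top.$$
In particular, $\Sigma\succeq I$.
\item[(iii)] We have $\tr\Sigma\le d+t\sum_i\theta_i\|y_i\|^2$.
\item[(iv)] If $\|y_i\|^2\le d$ for all $i$, then $\sum_i\theta_iz_iz_i^\top\preceq(L/t)I$.
\end{enumerate}
\end{prop}

\begin{proof}
Zero records contribute nothing to $F_y$. For $v\ne0$, along a unit-speed geodesic,
$$\log\|v\|_{Q_s}^2=\log\|v\|_Q^2+\log(z^\top e^{-sW}z),\qquad z=Q^{-1/2}v/\|v\|_Q.$$
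This is a log-sum-exp in $s$. It is convex and $1$-Lipschitz, and its derivative at $0$ is $-z^\top Wz$. Hence $F_y$ is $1$-strongly convex along geodesics. It is also continuous and coercive, so it has a unique minimizer, and
\begin{equation}\label{eq:growth}
F_y(Q)\ge F_y(\Sigma)+\tfrac12\Delta(Q,\Sigma)^2\quad\text{for all }Q.
\end{equation}

(i) The difference $F_y-F_{y'}$ is $2t$-Lipschitz. Adding \eqref{eq:growth} for $y$ and for $y'$ shows that the distance $\Delta$ between the two minimizers satisfies $\Delta^2\le2t\Delta$.

(ii) Let $K$ be the compact convex set of matrices $\log\Sigma-t\sum_i\theta_iz_iz_i^\top$, with $\theta$ constrained as in the statement. The one-sided derivative of $F_y$ at $\Sigma$ in direction $W$ is $\max_{G\in K}\tr(WG)$. This is nonnegative for every $W$, so $0\in K$.

(iii) Conjugating (ii) by $\Sigma^{1/2}$ gives
\begin{equation}\label{eq:trace}
\tr(\Sigma\log\Sigma)=t\sum_{i:\theta_i>0}\theta_i\frac{\|y_i\|^2}{\|y_i\|_\Sigma^2}\le t\sum_i\theta_i\|y_i\|^2.
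\end{equation}
Now apply $\kappa\le1+\kappa\log\kappa$ to each eigenvalue $\kappa$ of $\Sigma$.

(iv) Let $\kappa\ge1$ be the largest eigenvalue of $\Sigma$. By \eqref{eq:trace} and (ii),
$$\kappa\log\kappa\le d\,t\sum_i\theta_i=d\tr\log\Sigma\le d^2\log\kappa.$$
So $\kappa\le d^2$ and $\log\Sigma\preceq LI$.
\end{proof}

\paragraph{Computation.} It suffices to compute, deterministically, any matrix $A(y)$ with $\Delta(A(y),\Sigma(y))\le t$. Under the hypothesis of (iv), $\Sigma(y)$ lies in the ball of radius $\rho=L\sqrt d$ about $I$. On that ball $F_y$ is $(\rho+tn)$-Lipschitz, and the curvature of the space is at least $-1$. By \cite{ZS16}, $N$ steps of projected Riemannian subgradient descent then reach suboptimality $O((1+\rho)(\rho+tn)^2/N)$. By \eqref{eq:growth}, $N=\mathrm{poly}(n,d,1/t)$ steps suffice.

\section{Lower Bounds}

Our lower bounds for unknown orientation all come from one lemma.

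\begin{lem}\label{lem:lower}
There is a constant $d_0$ such that the following holds for $d\ge d_0$. Let $v_1,\dots,v_r$ have separation at least $\tau>0$, where $r\le d/2$. Let $u$ be a unit vector with $a_i=\ip{u}{v_i}\ge0$ for all $i$. Let $y$ consist of $k_i$ copies of each $v_i$, where $1\le k\le k_i\le4/\varepsilon$, and any number of zero vectors. Let $s=\sum_ik_iv_i$. If $M$ is $(\varepsilon,\delta)$-DP and $U$ is uniform in $O(d)$, then with probability at least $0.9$,
$$\|M(Uy)-Us\|=\Omega\big(\min\{\ip us,\ k\tau\sqrt d\}\big).$$
\end{lem}

\begin{proof}
The map $y\mapsto W=U^{-1}M(Uy)$ is $(\varepsilon,\delta)$-DP, and the error equals $E=\|W-s\|$. Let $P_i$ be the projection onto the orthogonal complement of $\spn\{v_j:j\ne i\}$. Let $f_i=P_iv_i/\|P_iv_i\|^2$. These are the dual vectors lying in the span of $v_1,\dots,v_r$. Define
$$Y_i=\frac{|\ip{f_i}{W}|}{\|f_i\|\,\|P_iW\|}\in[0,1],\qquad\text{with }0/0=0.$$

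Suppose the copies of $v_i$ in $y$ are replaced by zeros. The law of $W$ is then invariant under all orthogonal maps that fix the other $v_j$. So $P_iW$ is spherically symmetric in a space of dimension at least $d/2$, and $\E Y_i\le\sqrt{2/d}$. By group privacy, on the original dataset we have $\E Y_i\le e^4(\sqrt{2/d}+4\delta/\varepsilon)\le100/\sqrt d$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:markov}
\sum_ia_ik_iY_i\le\frac{1000}{\sqrt d}\sum_ia_ik_i=\frac{1000}{\sqrt d}\ip us.
\end{equation}

The projection of $u$ onto the span of $v_1,\dots,v_r$ is $u'=\sum_ia_if_i$. Since $P_is=k_iP_iv_i$, we have $\|f_i\|\,\|P_iW\|\le k_i+E/\tau\le k_i(1+E/(k\tau))$. Under \eqref{eq:markov}, it follows that
$$E\ge\ip{u'}{s-W}\ge\ip us\left(1-\frac{1000}{\sqrt d}\Big(1+\frac E{k\tau}\Big)\right).$$
Take $d_0=4000^2$. Then either $E\ge k\tau\sqrt d/4000$ or $E\ge\ip us/2$.
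\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}(b)]
Assume $\Hd=\Hd(x)>0$. If $d<d_0$, then $\Hd=O(\max_i\|x_i\|)$. In that case apply the two-point bound to the empty dataset and $k$ copies of the longest record.

Otherwise, let $S$ attain $\Hd$, and let $u$ be the direction of $\sum_{i\in S}x_i$. The vectors $x_S$ are linearly independent, so $|S|\le d$. Discard the indices with $\ip u{x_i}<0$. If more than $\lfloor d/2\rfloor$ remain, keep the $\lfloor d/2\rfloor$ with the largest $\ip u{x_i}$. The resulting set has $\sum_i\ip u{x_i}\ge\Hd/3$ and separation at least $\Hd/\sqrt d$. Apply Lemma \ref{lem:lower} with every $k_i=k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}(b)]
Translate so that $\bar x=0$, and let $D=\max_i\|x_i\|$. Then $\Hd_m\le\sqrt dD$, and we may assume $\Hd_m>0$. We treat $nM$ as an algorithm for sums. Let $k=\lfloor n/m\rfloor$, so that $n/(2m)\le k\le1/\varepsilon$.

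Suppose first that $d<d_0$, or that no $m$ records have separation at least $\Hd_m/\sqrt d$. In the latter case $\Hd_m=\Hd(x)$, and it is attained by fewer than $m$ records. In both cases the datasets of the previous proof have at most $n$ records. Pad them with zeros to size $n$. The same proof gives error $\Omega(k\Hd_m)$ for the sum, and so $\Omega(\Hd_m/m)$ for the mean.

Otherwise $d\ge d_0$ and some $m$ records have separation at least $\Hd_m/\sqrt d$, which forces $m\le d$. Translate them by $2\sqrt dD\,u$ for a unit vector $u$. By Lemma \ref{lem:sep}(i), some $r=\lfloor m/2\rfloor$ of the translates have separation at least $\Hd_m/(2\sqrt d)$. Each has inner product at least $\sqrt dD$ with $u$. Fill a dataset of size $n$ with them as evenly as possible. The multiplicities lie between $k$ and $3n/m+1\le4/\varepsilon$, and $\ip us\ge n\Hd_m$. Lemma \ref{lem:lower} again gives error $\Omega(k\Hd_m)$ for the sum.
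\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(b)]
Under the prior $\mu\sim N(0,\Gamma/n)$, we have $\|\mu\|\le R/2$ with probability $0.99$, and the posterior is Gaussian with covariance $\Gamma/(2n)$. So \eqref{eq:gauss} gives $a=\Omega(\sqrt{T_0/n})$, even without privacy. This proves the claim unless $d\ge\max\{2n,d_0\}$ and $T_{2n}>0$, which we now assume.

Let $\mu=Ru/2$ for a unit vector $u$. With probability $0.99$, every $\ip u{X_i}\ge R/4$. Condition on the samples other than $X_i$. The compression of $\Gamma$ to their orthogonal complement has eigenvalues at least $\lambda_n,\lambda_{n+1},\dots$, by interlacing. A nonzero mean only makes a squared Gaussian stochastically larger. So the squared distance from $X_i$ to the span of the other samples stochastically dominates $\sum_{j\ge n}\gamma_jg_j^2$, where $\gamma_j=\min\{\lambda_j,\lambda_{2n}\}$ and the $g_j$ are independent standard Gaussians.

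We have $\sum_j\gamma_j\ge T_{2n}$ and $\sum_j\gamma_j^2\le(\sum_j\gamma_j)^2/n$. By \cite[Lem.~1]{LM00}, $\Pb[\sum_j\gamma_j(g_j^2-1)\le-2\|\gamma\|\sqrt\xi\,]\le e^{-\xi}$. Taking $\xi=n/16$ and a union bound, $\sep(X)^2\ge T_{2n}/2$ with probability at least $1-ne^{-n/16}\ge0.99$.

Apply Lemma \ref{lem:lower} to $nM$ and $y=X$, with $\varepsilon=k=1$. With probability at least $0.8$, $\|M(UX)-U\bar X\|=\Omega(\sqrt{dT_{2n}}/n)$. On the other hand, $UX$ is a sample from $N(U\mu,U\Gamma U^\top)$. So this distance is at most $a+10\sqrt{T_0/n}=O(a)$ with probability at least $0.89$. The two events intersect.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $D=\max_i\|x_i\|>0$. The two-point bound gives $\OPT_0\ge D/2$. Let $S$ attain $\Hd(x)$, with $r=|S|$ and $\tau=\sep(x_S)$. We claim that $\OPT_0=\Omega(\tau\sqrt r)$. Since $\tau\le D$, we may assume $r\ge8$.

The Gram matrix $G$ of $x_S$ has $\tr G^{-1}\le r/\tau^2$. So $G\succeq(\tau^2/2)P$ for an orthogonal projection $P$ of rank at least $r/2$. By restricted invertibility \cite{SpS12}, an $r\times r$ projection of rank $p$ has a principal submatrix of size $\lfloor p/4\rfloor$ with least eigenvalue at least $p/(4r)$. Hence some $T\subseteq S$ with $|T|\ge\lfloor r/8\rfloor$ has least singular value at least $\tau/4$.

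Run an algorithm on a uniformly random sub-dataset of $x_T$. If its output is within distance $a$ of the sum, then least squares followed by rounding recovers all but $64a^2/\tau^2$ of the membership bits. Privacy allows each bit to be guessed with probability at most $e/(1+e)+\delta<0.81$. An algorithm with $\err\le a$ on all these sub-datasets must therefore have $64a^2/\tau^2\ge|T|/10$. This proves the claim, and
$$\Hd(x)\le(rD)^{1/3}(\tau\sqrt d)^{2/3}=d^{1/3}D^{1/3}(\tau\sqrt r)^{2/3}=O(d^{1/3})\cdot\OPT_0(x).$$

For the converse, let $r=\lfloor d^{1/3}\rfloor$ and $x_i=\sqrt r\,e_0+e_i$ for $1\le i\le r$, where $e_0,\dots,e_r$ are orthonormal. Releasing a noisy count times $\sqrt r\,Ue_0$ shows that $\OPT_0(Ux)=O(\sqrt r)$ for every $U$. But $\sep(x)\ge1$, so Lemma \ref{lem:lower} with $u=e_0$ gives $\err(M,Ux)=\Omega(r^{3/2})$ for some $U$.
\end{proof}

\section{Trimmed Sum}

\begin{defn}[Trimmed Sum]
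Fix a trimming radius $b\ge2$. For a dataset $y$ with all $\|y_i\|^2\le d$, let
$$\trim(y)=\sum_iw_i(A(y))\,y_i,\qquad\text{where }w_i(Q)=\min\{1,\ b/\|y_i\|_Q\}.$$
\end{defn}

Our basic algorithm $M_h$ takes a guess $h>0$ for the hardness. It sets $\sigma=3h/\sqrt d$. It then sets $y_i=x_i/\sigma$ if $\|x_i\|\le h$, and $y_i=0$ otherwise. It outputs
$$M_h(x)=\sigma\cdot\trim(y)+\frac{4bL\sigma}{t}\cdot Z,\qquad Z\sim N(0,A(y)).$$
In this section, $\Sigma$, $\theta_i$, and $z_i$ are those of Proposition \ref{prop:ellipsoid} for this $y$.

\subsection{Error of the Trimmed Sum}

Both the bias and the noise are controlled by the multipliers $\theta_i$. We relate these to $\Hd$ by rounding them to a random separated set.

\begin{lem}\label{lem:round}
Let $z_i$ be unit vectors and let $p_i>0$ satisfy $\sum_ip_iz_iz_i^\top\preceq I$. There is a random set $S$ such that $\sep(z_S)\ge1/2$ always, and $\Pb[i\in S]\ge p_i/4$ for every $i$.
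\end{lem}

\begin{proof}
Draw a set $T$ with probability $\pi(T)$ proportional to the Gram determinant of $(\sqrt{p_i}z_i)_{i\in T}$. The normalizing constant is $\det N$, where $N=I+\sum_ip_iz_iz_i^\top\preceq2I$. Therefore
$$\Pb[i\in T]=1-\frac{\det(N-p_iz_iz_i^\top)}{\det N}=p_i\,z_i^\top N^{-1}z_i\ge\frac{p_i}2.$$
For $i\notin T'$ we have $\pi(T'\cup\{i\})=\pi(T')\,p_i\dist(z_i,\spn z_{T'})^2$. Summing over $T'$, the probability that $i\in T$ and $\dist(z_i,\spn z_{T\setminus\{i\}})<1/2$ is at most $p_i/4$. Let $S$ be $T$ with all such indices removed.
\end{proof}

Let $\mathcal S$ be the family of index sets $S$ with $\sep(x_S)\ge\sigma/2$.

\begin{lem}\label{lem:key}
If $\|x_i\|\le h$ for all $i$, then all numbers $g_i\ge0$ satisfy
$$\sum_i\theta_ig_i\le\frac{4L}t\max_{S\in\mathcal S}\sum_{i\in S}g_i.$$
\end{lem}

\begin{proof}
By Proposition \ref{prop:ellipsoid}(iv), Lemma \ref{lem:round} applies to $p_i=t\theta_i/L$ on the indices with $\theta_i>0$. Let $f_i$ be dual vectors for $z_S$ of norm at most $2$. Then the vectors $\Sigma^{-1/2}f_i/(\sigma\|y_i\|_\Sigma)$ are dual vectors for $x_S$. Their norms are at most $2/\sigma$, because $\Sigma\succeq I$ and $\|y_i\|_\Sigma\ge1$. So $S\in\mathcal S$ always. Finally, $\E\sum_{i\in S}g_i\ge\sum_ip_ig_i/4$.
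\end{proof}

For a failure probability $\beta\in(0,1)$, let
$$B=\frac{26\,bL^{3/2}}{t}\Big(1+\sqrt{2\log(1/\beta)}\Big).$$

\begin{prop}\label{prop:error}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\|x_i\|\le h$ for all $i$, and that $\sum_{i\in S}\|x_i\|^2\le4h^2$ for all $S\in\mathcal S$. With probability at least $1-\beta$, the noise added by $M_h$ has norm at most $(B-4L/t)h$.
\item[(ii)] If $\Hd(x)\le h$, then $\|M_h(x)-\sum_ix_i\|\le Bh$ with probability at least $1-\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By Proposition \ref{prop:ellipsoid}(iii) and Lemma \ref{lem:key},
$$\sigma^2\tr A(y)\le e^t\Big(9h^2+t\sum_i\theta_i\|x_i\|^2\Big)\le e^t(9+16L)h^2\le28Lh^2.$$
Now apply \eqref{eq:gauss}, noting that $4\sqrt{28}<22$.

(ii) Singletons show that $\|x_i\|\le\Hd(x)\le h$. Every $S\in\mathcal S$ has $\sqrt d\,\sep(x_S)\ge3h/2>\Hd(x)$. By the definition of $\Hd$, it follows that
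\begin{equation}\label{eq:subsums}
\Big\|\sum_{i\in S}x_i\Big\|\le h\quad\text{for all }S\in\mathcal S.
\end{equation}
The family $\mathcal S$ is closed under taking subsets. With uniformly random signs, \eqref{eq:subsums} therefore gives $\sum_{i\in S}\|x_i\|^2=\E\|\sum_{i\in S}\pm x_i\|^2\le4h^2$. So (i) applies.

It remains to bound the bias $\sum_i(1-w_i)x_i$, where $w_i=w_i(A(y))$. If $w_i<1$, then $\|y_i\|_\Sigma\ge e^{-t/2}b>1$, and so $\theta_i=1$. For every unit vector $u$, Lemma \ref{lem:key} and \eqref{eq:subsums} now give
$$\sum_i(1-w_i)\ip u{x_i}\le\sum_i\theta_i\max\{0,\ip u{x_i}\}\le\frac{4L}th.\qedhere$$
\end{proof}

\subsection{Sensitivity of the Trimmed Sum}

Changing one record moves the ellipsoid, and with it the weight of every trimmed record. There can be about $dL/t$ such records. However, Proposition \ref{prop:ellipsoid}(iv) says that their directions are spread out, so their total effect is small.

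\begin{prop}\label{prop:sens}
For all neighbours $y,y'$ whose records have squared norm at most $d$,
$$\|\trim(y)-\trim(y')\|_{A(y)}\le12bL\qquad\text{and}\qquad\Delta(A(y),A(y'))\le4t.$$
Consequently, $\mathrm D_\alpha(M_h(x)\|M_h(x'))\le25\alpha t^2$ for all neighbours $x,x'$ and all $1<\alpha\le1/(8t)$.
\end{prop}

\begin{proof}
An absent record acts as a zero record, so suppose that $y$ and $y'$ differ in position $j$. The bound on $\Delta$ follows from Proposition \ref{prop:ellipsoid}(i).

Let $Q$ be either $A(y)$ or $A(y')$, so that $\Delta(Q,\Sigma)\le3t$. Write $\Sigma^{1/2}Q^{-1}\Sigma^{1/2}=I+E$. Then $\|E\|_F\le3.5t\le0.35$, and $\|y_i\|_Q^2=\|y_i\|_\Sigma^2(1+z_i^\top Ez_i)$. Let $V=\{i\ne j:\|y_i\|_\Sigma>1\}$. For the other $i\ne j$, we have $w_i(Q)=w_i(\Sigma)=1$. Hence
$$\Sigma^{-1/2}\sum_{i\ne j}\big(w_i(Q)-w_i(\Sigma)\big)y_i=\sum_{i\in V}\gamma_iz_i,$$
where
$$\gamma_i=\min\Big\{\|y_i\|_\Sigma,\ \frac{b}{\sqrt{1+z_i^\top Ez_i}}\Big\}-\min\{\|y_i\|_\Sigma,\ b\}.$$
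The map $s\mapsto(1+s)^{-1/2}$ is $1$-Lipschitz for $|s|\le0.35$, so $|\gamma_i|\le b\|Ez_i\|$. Also $\theta_i=1$ on $V$, so $\sum_{i\in V}z_iz_i^\top\preceq(L/t)I$. Using this twice,
$$\Big\|\sum_{i\in V}\gamma_iz_i\Big\|^2\le\frac Lt\sum_{i\in V}\gamma_i^2\le\frac{b^2L}t\sum_{i\in V}z_i^\top E^2z_i\le\frac{b^2L^2}{t^2}\|E\|_F^2\le(3.5\,bL)^2.$$

Apply this to both choices of $Q$. The records other than $j$ then contribute at most $7bL$ to $\trim(y)-\trim(y')$ in the norm $\|\cdot\|_\Sigma$. The two versions of record $j$ contribute at most $b$ each, in $\|\cdot\|_{A(y)}$ and $\|\cdot\|_{A(y')}$ respectively. In the norm $\|\cdot\|_{A(y)}$, the total is at most $e^{2t}(7bL+2b)\le12bL$.

Finally, Lemma \ref{lem:noise} bounds the divergence by $\alpha((3t)^2+(4t)^2)$.
\end{proof}

\section{Instance-Optimal Estimation via Smooth Sensitivity of the Trimmed Sum}

The hardness of the data is not known in advance. We therefore run $M_h$ for $J$ geometrically decreasing guesses, and confine each estimate to a small ball around the previous one. Once the guesses become too small, the remaining rounds cannot move the estimate far.

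Let $\Lambda=\log(1/\delta)$ and set
$$t=\frac{\varepsilon}{24\sqrt{\Lambda(\Lambda+J)}},\qquad\beta=\frac1{100J}.$$
The order $\alpha=1+2\Lambda/\varepsilon\le3\Lambda/\varepsilon$ satisfies $\alpha\le1/(8t)$ and $25J\alpha t^2\le\varepsilon/2$. By Proposition \ref{prop:sens} and Lemma \ref{lem:rdp}, any $J$ calls of the form $M_h(x-c)$, with $h$ and $c$ chosen adaptively, are together $(\varepsilon,\delta)$-DP. This proves privacy for both algorithms below, on all inputs.

\subsection{Sums}

\begin{proof}[Proof of Theorem \ref{thm:sum}(a)]
Let $b=2$, $J=1+\lceil\log_2(\sqrt dR/\eta)\rceil$, and $h_j=2^{-j}\sqrt dR$. Set $s_0=M_{h_0}(x)$. Let $s_{j+1}$ be the projection of $M_{h_{j+1}}(x)$ onto the ball of radius $Bh_j$ about $s_j$. Output $s_{J-1}$.

We have $h_{J-1}\le\eta\le\Hd(x)\le h_0$. So the last index $\ell\le J-1$ with $h_\ell\ge\Hd(x)$ satisfies $h_\ell\le2\Hd(x)$. With probability at least $0.99$, the bound of Proposition \ref{prop:error}(ii) holds for all $j\le\ell$. Projecting onto a ball that contains the true sum $s$ does not increase the distance to $s$. By induction, $\|s_\ell-s\|\le Bh_\ell$.

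The later rounds move the estimate by at most $\sum_{j\ge\ell}Bh_j\le2Bh_\ell$. The error is therefore at most $6B\,\Hd(x)$, and $B=O(\log^3(dR/\eta\delta))/\varepsilon$.
\end{proof}

\subsection{Means}

For means we also recentre the data in each round. The next lemma bounds the cost of an inaccurate centre.

\begin{lem}\label{lem:centre}
For every vector $c$, we have $\Hd(x-c)\le2\Hd_m(x)+m\|c-\bar x\|$.
\end{lem}

\begin{proof}
Let $S$ attain $\Hd(x-c)$, and suppose that $\Hd(x-c)>2\Hd_m(x)$. By Lemma \ref{lem:sep}(i), deleting one index leaves a set $S'$ with $\sqrt d\,\sep((x-\bar x)_{S'})>\Hd_m(x)$. By the definition of $\Hd_m$, this forces $|S'|<m$ and $\|\sum_{i\in S'}(x_i-\bar x)\|\le\Hd_m(x)$. The deleted record is also within distance $\Hd_m(x)$ of $\bar x$. Hence $\|\sum_{i\in S}(x_i-c)\|\le2\Hd_m(x)+m\|c-\bar x\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}(a)]
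Let $J=\lceil\log_2(3R/\eta)\rceil$. Decrease $\delta$ if necessary so that $\delta\le1/(1000nJ)$, and let $b=CJ\sqrt{\log(2nJ)}$. These two choices matter only for Gaussian data. Let $m=\lfloor n/(4B)\rfloor$, $\rho_j=2^{-j}R$, and $h_j=2m\rho_j$.

Start from $c_0=0$. For $0\le j<J$, let $c_{j+1}$ be the projection of
$$c_j+\frac1nM_{h_j}(x-c_j)$$
onto the ball of radius $\rho_j$ about $c_j$. Output $c_J$.

Suppose that $\|c_j-\bar x\|\le\rho_j$, as holds for $j=0$, and that $m\rho_j\ge2\Hd_m(x)$. Lemma \ref{lem:centre} gives $\Hd(x-c_j)\le h_j$. By Proposition \ref{prop:error}(ii), with probability at least $1-\beta$,
$$\|c_{j+1}-\bar x\|\le Bh_j/n\le\rho_{j+1}.$$
Let $\ell$ be the first index with $m\rho_\ell<2\Hd_m(x)$ or $\ell=J$. With probability at least $0.99$, we get $\|c_\ell-\bar x\|\le\rho_\ell$. The later rounds move the centre by at most $2\rho_\ell$. So the error is at most $3\rho_\ell\le6\Hd_m(x)/m+\eta$.
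\end{proof}

\subsection{Gaussian Data}

The smooth ellipsoid contains most of the sample and barely depends on any one record. For Gaussian data, this implies that a slightly larger ellipsoid contains every record.

\begin{proof}[Proof of Theorem \ref{thm:gauss}(a)]
Let $G=C\sqrt{\log n}\,(\sqrt{kT_0}+\sqrt{dT_k})$. Call round $j$ \emph{good} if $\|c_j-\bar X\|\le\rho_j$ and $m\rho_j\ge G$. We show that, outside an event of probability $0.05$, we have $\|\bar X\|\le R$, and every good round satisfies the hypothesis of Proposition \ref{prop:error}(i) and trims nothing. The induction in the previous proof then bounds the error by $3G/m+\eta$.

\emph{The noise is small.} By \eqref{eq:gauss}, the following hold with probability $0.98$. First, $\|\bar X\|\le R$. Second, $D=\max_i\|X_i-\bar X\|=O(\sqrt{T_0\log n})$. Third, every $X_i-\mu$ is within distance $w=O(\sqrt{T_k\log n})$ of the span of the top $k$ eigenvectors of $\Gamma$.

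Consider a good round. The vectors $X_i-c_j$ have norm at most $D+\rho_j\le h_j$, and they are within distance $w\le\sigma/4$ of a subspace of dimension $k+1$. By Lemma \ref{lem:sep}(ii), every $S\in\mathcal S$ has $|S|\le2k+2\le m$. Thus
$$\sum_{i\in S}\|X_i-c_j\|^2\le2|S|(D^2+\rho_j^2)\le2G^2+2m\rho_j^2\le h_j^2.$$
Moreover, Lemma \ref{lem:key} with all $g_i=1$ gives $\sum_i\theta_i\le4Lm/t<n/2$. So more than half of the records have $\|y_i\|_\Sigma\le1$.

\emph{Nothing is trimmed.} Fix any round $j$. Let $\Sigma_i$ be the smooth ellipsoid of that round with record $i$ deleted. It is a function of $c_j$ and the other records. Let
$$N_i=\|X_i-c_j\|_{\Sigma_i}/\sigma,\qquad q_i^2=\E_{X'\sim N(\mu,\Gamma)}\|X'-c_j\|_{\Sigma_i}^2/\sigma^2.$$
If $c_j$ were computed with $X_i$ replaced by zero, then $X_i$ would be independent of $(c_j,\Sigma_i)$, and \eqref{eq:gauss} would apply. Since $c_j$ is a $(1,\delta)$-DP function of $X$, in the real execution we have
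$$\Pb[N_i>(1+u)q_i]\le e\cdot e^{-u^2/2}+\delta,\qquad\Pb[N_i<\gamma q_i]\le eC\gamma+\delta.$$
Choose $u=O(\sqrt{\log(nJ)})$ and $\gamma=\Omega(1/J)$ suitably. By a union bound and Markov's inequality, the following holds in every round with probability $0.97$: all $i$ have $N_i\le(1+u)q_i$, and more than half of them have $N_i\ge\gamma q_i$.

In a good round, some index $i_0$ therefore has both $\|y_{i_0}\|_\Sigma\le1$ and $N_{i_0}\ge\gamma q_{i_0}$. Each $\Sigma_i$ is within distance $2t$ of $\Sigma$. Hence $q_{i_0}\le e^t/\gamma$, and $q_i\le e^{3t}/\gamma$ for every $i$. It follows that
$$\|y_i\|_{A(y)}\le e^{3t/2}N_i\le2(1+u)/\gamma\le b\quad\text{for every }i,$$
provided the constant in $b$ is large enough. So every weight equals $1$.
\end{proof}

\end{document}
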